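# Minimax Estimation of Smooth Optimal Transport Maps from $\epsilon$-Contaminated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating an $\alpha$-smooth optimal transport map, $\alpha\ge1$, from two unpaired samples of size $n$ in which a fraction $\epsilon$ of the points are outliers. For a source density bounded above and below on a known domain of dimension $d\ge3$, the squared $L^2$ risk is of order
$$n^{-\frac{2\alpha}{2\alpha-2+d}}+\epsilon^{\frac{2\alpha+d}{\alpha+d-1}}.$$
We also find the exact rates for $d=1,2$. The rates are the same for Huber and for adversarial contamination, and our estimator does not need to know $\epsilon$. For $\epsilon=0$, they close the logarithmic gap between the bounds of Hütter and Rigollet. The upper bound extends to smooth twisted costs, and requires no strong convexity when $2\alpha+2>d$. As a consequence, one can adapt to both $\alpha$ and $\epsilon$ if and only if $d\le2$. For unbounded sources satisfying a Poincaré inequality, we obtain a sharp dimension-free contamination term.

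## 1 Introduction

Many tasks in machine learning ask for a transformation that carries one distribution to another. Domain adaptation, generative modeling and the study of cell populations are familiar examples. Given probability measures $P$ and $Q$ and a cost $c$, Monge's problem selects the transformation
$$T\in\arg\min\Big\{\int c(x,S(x))\,P(dx):\ S_\#P=Q\Big\},$$
called the optimal transport (OT) map. In practice, $T$ has to be learned from a sample of $P$ and an independent sample of $Q$.

Hütter and Rigollet (2021) founded the minimax theory of this problem. They considered the quadratic cost, a source density bounded above and below, and an $\alpha$-Hölder map that is the gradient of a strongly convex potential. They proved the lower bound $n^{-2\alpha/(2\alpha-2+d)}\vee n^{-1}$ on the squared $L^2(P)$ risk, and matched it up to a factor $\log^2n$. Their samples are clean. Outliers are a particular concern in this problem, because the constraint $S_\#P=Q$ is global: mass inserted at one location can change the map everywhere.

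**Contributions.** We address three questions.

**Question 1:** How accurately can a smooth OT map be estimated when a fraction $\epsilon$ of each sample is corrupted?

We show that the minimax squared risk is of order $a_\alpha(n)+b_\alpha(\epsilon)$, where the two terms are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $a_\alpha(n)$ | $1/n$ | $(\log n)/n$ | $n^{-2\alpha/(2\alpha-2+d)}$ |
| $b_\alpha(\epsilon)$ | $\epsilon^2$ | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{(2\alpha+d)/(\alpha+d-1)}$ |

We put $b_\alpha(0)=0$. The bounds match up to constants for all $n\ge2$ and $\epsilon\in[0,1/2]$, and neither marginal needs a smooth density (Theorems 7 and 9).

**Question 2:** Does the statistician have to know $\alpha$ and $\epsilon$?

Our estimator uses $\alpha$ but not $\epsilon$. One can dispense with both exactly when $d\le2$ (Corollary 9.2).

**Question 3:** What happens for unbounded sources, or in high dimension?

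Under a Poincaré inequality, contamination adds a dimension-free term of order $\epsilon$ to the squared error, for any class of potentials with uniformly Lipschitz gradients (Theorem 10). Further smoothness cannot improve this term in general.

**Motivation and Related Work.** For clean data, Manole et al. (2024) obtain sharp rates for plug-in estimators when the densities are themselves smooth. Divol et al. (2025) treat general classes of potentials, and Balakrishnan and Manole (2025) reduce map estimation to distribution estimation in the Wasserstein distance $W_2$. On a bounded set, an $\epsilon$-contamination can move a measure by order $\epsilon$ in $W_2^2$. Inserting this in a stability bound gives a squared error of order $\epsilon$, whereas $b_\alpha(\epsilon)=o(\epsilon)$ in every case.

Nietert et al. (2023) study robust estimation of distributions in Wasserstein distance. Nietert and Goldfeld (2025) study robust estimation of stochastic transport maps, under a transportation error that is weaker than the $L^2$ loss. The closest rates to ours concern densities: for $d\ge3$, the exponent in $b_\alpha$ is the one that arises for an $(\alpha-1)$-smooth density under an $H^{-1}$ loss (Uppal et al., 2020). That theory does not apply here, since our densities may be discontinuous and our target may even be singular. To our knowledge, the minimax $L^2$ rate for smooth maps under contamination was not known.

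Our estimator minimizes an empirical semi-dual objective, following Hütter and Rigollet. Integrated versions of Lemma 5 underlie their analysis and much later work; see Gallouët et al. (2022) for general costs. We apply the inequality at each sample point instead, which removes the conjugate potentials from all the empirical processes. The contamination lower bound uses the two-point principle of Chen et al. (2018). Our obstruction to adaptation is analogous to the one found by Liu and Gao (2019) for densities. Theorem 10 uses the median-of-means method of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

**Structure of the Paper.** Section 2 sets up the model. Section 3 contains the upper bound, the lower bound and the unbounded case, in this order. Section 4 discusses what remains open. A sampling inequality is proved in Appendix A.

## 2 Background

Fix a known, bounded, connected open set $\Omega\subset\mathbb R^d$ with Lipschitz boundary, and numbers $\alpha\ge1$, $M\ge1$, $\kappa\ge0$. The norm of $C^s=C^s(\mathbb R^d)$ is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest ones. Let $\mathbb B$ be the ball of radius $M$ in $C^{\alpha+1}$. We write $Pf=\int f\,dP$. Outside Section 3.3, the constants in $\lesssim$ and $\asymp$ depend only on $\Omega,d,\alpha,M,\kappa$.

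Let $\mathcal Y$ be a closed subset of a Euclidean space. We assume that the cost $c:\mathbb R^d\times\mathcal Y\to\mathbb R$ and its gradient $\nabla_xc$ are continuous, and that for $x,x'\in\overline\Omega$ and $y,y'\in\mathcal Y$,
$$|\nabla_xc(x,y)-\nabla_xc(x',y)|\le M|x-x'|,\qquad |y-y'|\le M|\nabla_xc(x,y)-\nabla_xc(x,y')|.\tag{1}$$
The second inequality is a uniform twist condition. By the *quadratic cost* we mean $c(x,y)=-\langle x,y\rangle$ with $\mathcal Y=\mathbb R^d$, which has the same OT maps as $|x-y|^2$.

**Definition 1 (Smooth Transport Model).** The model $\mathcal M(\alpha,\kappa)$ consists of the pairs $(P,T)$ such that $P$ is a probability measure on $\Omega$ with density in $[1/M,M]$, the map $T:\Omega\to\mathcal Y$ is measurable, and some $\varphi_0\in\mathbb B$ satisfies
$$c(z,T(x))+\varphi_0(z)\ge c(x,T(x))+\varphi_0(x)+\tfrac\kappa2|z-x|^2,\qquad x\in\Omega,\ z\in\overline\Omega.\tag{2}$$

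For $\kappa=0$, this is Kantorovich's optimality condition for $T$ between $P$ and $Q=T_\#P$. It implies
$$\nabla\varphi_0(x)=-\nabla_xc(x,T(x)).\tag{3}$$
For the quadratic cost, $T=\nabla\varphi_0$, and (2) holds if $\varphi_0$ is $\kappa$-strongly convex on a convex set containing $\overline\Omega$. Thus the case $\kappa>0$ covers the model of Hütter and Rigollet with support $\Omega$. When $\kappa=0$, the target may be singular.

The clean data are $X_1,\dots,X_n$ and $Y_i=T(X_i')$, $i\le n$, where all the $X_i,X_i'$ are independent with law $P$. The $X_i'$ are not observed. We denote the empirical measures of the $X_i$ and the $X'_i$ by $P_n$ and $P_n'$. Throughout, $n\ge2$ and $0\le\epsilon\le1/2$.

**Definition 2 (Contamination).** Under *Huber contamination* (Huber, 1964), each point is independently replaced, with probability $\epsilon$, by a draw from an arbitrary outlier distribution, one for each sample. Under *adversarial contamination*, an adversary sees all the clean data and replaces at most $\epsilon n$ points of each sample. We observe the resulting points $\tilde X_i,\tilde Y_i$.

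In both cases, the total number $N$ of replaced points satisfies
$$\mathbb EN^2\le4(1+n\epsilon)^2.\tag{4}$$
A probability measure has the form $(1-\epsilon)Q+\epsilon R$ exactly when it dominates the lower envelope $(1-\epsilon)Q$ (Wasserman and Kadane, 1990; Caprio, 2024). We use this description in the lower bound.

We need two standard tools. First, fix a smooth compactly supported kernel $K$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $K_h=h^{-d}K(\cdot/h)$. For $\varphi\in\mathbb B$ and $0<h\le1$,
$$\|K_h*\varphi\|_{C^{\alpha+1}}\lesssim1,\qquad\|K_h*\varphi\|_{C^{\alpha+1+d}}\lesssim h^{-d},\qquad\|\nabla(K_h*\varphi-\varphi)\|_\infty\lesssim h^\alpha.\tag{5}$$
We also set $K_0*\varphi=\varphi$.

Second, fix an orthonormal basis $(\psi_{jk})_{j\ge0,k}$ of compactly supported tensor wavelets, of regularity greater than $\alpha+d+2$. Level $0$ includes the scaling functions. At level $j$, only $O(2^{jd})$ supports meet $\Omega$, and $\sum_k|\psi_{jk}|\lesssim2^{jd/2}$. If $f$ has coefficients $\beta_{jk}$, then
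$$\|f\|_{H^1}^2\asymp\sum_{j,k}4^j\beta_{jk}^2,\qquad\|f\|_{B^s_{\infty\infty}}\asymp\sup_{j,k}2^{j(s+d/2)}|\beta_{jk}|\quad(0<s\le\alpha+1+d);\tag{6}$$
see Meyer (1992).

**Proposition 3 (Wavelet Expansions on $\Omega$).** Every $w\in C^{\alpha+1}$ equals, on $\Omega$, a constant plus a uniformly convergent series $\sum\beta_{jk}\psi_{jk}$ over the wavelets that meet $\Omega$, with
$$\sum_{j,k}4^j\beta_{jk}^2\lesssim\|\nabla w\|_{L^2(\Omega)}^2,\qquad|\beta_{jk}|\lesssim\|w\|_{C^s}\,2^{-j(s+d/2)}\quad\text{for }s\in\{\alpha+1,\alpha+1+d\}.$$

*Proof.* Subtract from $w$ its mean on $\Omega$. By the Poincaré–Wirtinger inequality, the result has $H^1(\Omega)$ norm $\lesssim\|\nabla w\|_{L^2(\Omega)}$. Rychkov (1999) constructs, for a bounded Lipschitz domain, a single linear extension operator that is bounded from $B^s_{pq}(\Omega)$ to $B^s_{pq}(\mathbb R^d)$ for all $s,p,q$. Since $H^1=B^1_{22}$ and $C^s\subset B^s_{\infty\infty}$, applying (6) to the extension gives both bounds. The second gives uniform convergence. ∎

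## 3 Main Results

### 3.1 The Semi-Dual Estimator Under Contamination

For a continuous function $\varphi$, define
$$\varphi^c(y)=-\min_{z\in\overline\Omega}\{c(z,y)+\varphi(z)\}.$$
Taking the minimum over $\overline\Omega$ alone is important. With a larger set, an outlier could exploit values of $\varphi$ that the loss does not control.

**Definition 4 (Smoothed Semi-Dual Estimator).** Replace any $\tilde X_i\notin\Omega$ by a fixed point of $\Omega$, and any $\tilde Y_i\notin\mathcal Y$ by a fixed point of $\mathcal Y$. Given $h\in[0,1]$, let $\hat\varphi$ minimize
$$\tilde S(\varphi)=\frac1n\sum_{i=1}^n\big[\varphi(\tilde X_i)+\varphi^c(\tilde Y_i)\big]\qquad\text{over }\{K_h*\phi:\phi\in\mathbb B\}.$$
Let $\hat T(x)$ minimize $|\nabla\hat\varphi(x)+\nabla_xc(x,y)|$ over $y\in\mathcal Y$.

The first problem is convex. Minimizers exist, by the Arzelà–Ascoli theorem and by (1), and we take measurable selections. For the quadratic cost, $\hat T=\nabla\hat\varphi$. In general, (1) and (3) give
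$$|\hat T-T|\le2M|\nabla\hat\varphi-\nabla\varphi_0|\quad\text{on }\Omega.\tag{7}$$

Let $\rho(x)$ be the distance from $x$ to $\partial\Omega$, and define the duality gap
$$G_\varphi(x)=\varphi(x)+\varphi^c(T(x))+c(x,T(x)).$$

**Lemma 5 (Pointwise Bounds on the Gap).** Let $\|\varphi\|_{C^{\alpha+1}}\lesssim1$ and $u=\varphi-\varphi_0$. For $x\in\Omega$,
$$G_\varphi(x)\gtrsim\min\{|\nabla u(x)|,\rho(x)\}^2.$$
Moreover $G_{\varphi_0}=0$, and if $\kappa>0$ then $G_\varphi\le\|\nabla u\|_\infty^2/(2\kappa)$.

*Proof.* Put $g(z)=c(z,T(x))+\varphi(z)$, so that $G_\varphi(x)=g(x)-\min_{\overline\Omega}g$. By (3), $\nabla g(x)=\nabla u(x)$. Also $\nabla g$ is $L$-Lipschitz on $\overline\Omega$, with $1\le L\lesssim1$. Let $t=\min\{|\nabla u(x)|,\rho(x)\}$. A step of length $t/L$ in the direction $-\nabla u(x)$ stays in $\overline\Omega$, and decreases $g$ by at least $t^2/L-t^2/(2L)$. This proves the lower bound. The other claims follow from (2), which gives
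$$G_\varphi(x)\le\max_{z\in\overline\Omega}\{u(x)-u(z)-\tfrac\kappa2|z-x|^2\}.\qquad∎$$

The next lemma shows that neither the boundary nor the spaces between sample points can hide much error. It is proved in Appendix A.

**Lemma 6 (A Sampling Inequality).** Fix $L\ge1$. There is a random variable $R_n\ge0$ with $\mathbb ER_n\lesssim n^{-2\alpha/d}$ such that, simultaneously for all $v:\mathbb R^d\to\mathbb R^d$ with $\|v\|_{C^\alpha}\le L$,
$$\|v\|_{L^2(\Omega)}^2\lesssim P_n'\min\{|v|,\rho\}^2+R_n.$$
Every such $v$ also satisfies $\sup_\Omega|v|\lesssim\|v\|_{L^2(\Omega)}^{2\alpha/(2\alpha+d)}$. The constants may depend on $L$.

**Theorem 7 (Upper Bound).** Let the cost satisfy (1). Suppose that either

1. $\kappa>0$ and $h=n^{-1/(2\alpha-2+d)}$, or
2. $\kappa=0$, $2\alpha+2>d$ and $h=0$.

Then, for every $(P,T)\in\mathcal M(\alpha,\kappa)$ and under either kind of contamination,
$$\mathbb E\|\hat T-T\|_{L^2(P)}^2\lesssim a_\alpha(n)+b_\alpha(\epsilon).$$

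*Proof.* Put $\varphi_h=K_h*\varphi_0$, $w=\hat\varphi-\varphi_h$ and $\delta=\|\nabla w\|_{L^2(\Omega)}$. Expand $w$ as in Proposition 3. For an integer $J\ge0$, let $A_J=\sum_{j\le J}2^{j(d-2)}$.

*Step 1: the basic inequality.* Let $S$ be the objective computed from the clean data. Since $Y_i=T(X_i')$,
$$S(\varphi)=(P_n-P_n')\varphi+P_n'G_\varphi-P_n'c(\cdot,T(\cdot)).\tag{8}$$
For every $y\in\mathcal Y$, the difference $\hat\varphi^c(y)-\varphi_h^c(y)$ lies between $-\sup_\Omega w$ and $-\inf_\Omega w$. Hence replacing one point of either sample changes $S(\hat\varphi)-S(\varphi_h)$ by at most $\operatorname{osc}(w)/n$, where $\operatorname{osc}(w)=\sup_\Omega w-\inf_\Omega w$. As $\tilde S(\hat\varphi)\le\tilde S(\varphi_h)$, equation (8) yields
$$P_n'G_{\hat\varphi}\le P_n'G_{\varphi_h}+|(P_n-P_n')w|+\frac Nn\operatorname{osc}(w).$$
By Lemma 5 and (5), $G_{\varphi_h}\lesssim h^{2\alpha}$ in both cases. We bound the left-hand side from below by Lemmas 5 and 6, with $v=\nabla\hat\varphi-\nabla\varphi_0$. Since $\|v-\nabla w\|_\infty\lesssim h^\alpha$, we obtain
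$$\delta^2\lesssim h^{2\alpha}+R_n+|(P_n-P_n')w|+\frac Nn\operatorname{osc}(w).\tag{9}$$

*Step 2: the sampling term.* Choose $J$ with $2^J\asymp n^{1/(2\alpha-2+d)}$. Let $s=\alpha+1+d$ in case 1, and $s=\alpha+1$ in case 2. In both cases $s>d/2$ and $\|w\|_{C^s}\lesssim2^{J(s-\alpha-1)}$.

Put $\xi_{jk}=(P_n-P_n')\psi_{jk}$, so that $\mathbb E\xi_{jk}^2\le2M/n$. Proposition 3 and the Cauchy–Schwarz inequality give $|(P_n-P_n')w|\lesssim\delta V^{1/2}+W$, where
$$V=\sum_{j\le J}\sum_k4^{-j}\xi_{jk}^2,\qquad W=2^{J(s-\alpha-1)}\sum_{j>J}2^{-j(s+d/2)}\sum_k|\xi_{jk}|.$$
Each level has $O(2^{jd})$ terms. Therefore
$$\mathbb EV\lesssim A_J/n\asymp a_\alpha(n),\qquad\mathbb EW\lesssim n^{-1/2}\,2^{-J(\alpha+1-d/2)}\asymp2^{-2J\alpha}\lesssim a_\alpha(n).$$

*Step 3: the contamination term.* For every integer $I\ge0$, Proposition 3 gives
$$\operatorname{osc}(w)\lesssim\sum_j2^{jd/2}\max_k|\beta_{jk}|\lesssim\delta A_I^{1/2}+2^{-I(\alpha+1)}.$$
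Here we used Cauchy–Schwarz for $j\le I$, and the $C^{\alpha+1}$ bound for $j>I$. Substitute this and Step 2 in (9), and absorb the terms linear in $\delta$. Then
$$\delta^2\lesssim h^{2\alpha}+R_n+V+W+(N/n)^2A_I+(N/n)\,2^{-I(\alpha+1)}.$$
Let $\epsilon'=\max\{\epsilon,1/n\}$, and choose $I$ with $2^{-I(\alpha+d-1)}\asymp\epsilon'$. By (4), the last two terms have expectation at most a constant times
$$\epsilon'^2A_I+\epsilon'^2\,2^{I(d-2)}\asymp b_\alpha(\epsilon').$$
Finally, each of $b_\alpha(1/n)$, $h^{2\alpha}$ and $n^{-2\alpha/d}$ is $\lesssim a_\alpha(n)$. The theorem follows from (5), (7) and the upper bound on the density of $P$. ∎

**Remark 1 (On Strong Convexity).** If $\kappa=0$ and $2\alpha+2\le d$, we can still take $h=0$ and $s=\alpha+1$. Using also $\sum_k|\xi_{jk}|\lesssim2^{jd/2}$, we get $\mathbb EW\lesssim n^{-(\alpha+1)/d}\log n$. Theorem 7 then holds with this additional sampling term. In particular, the contamination term $b_\alpha(\epsilon)$ never requires strong convexity.

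### 3.2 The Minimax Rate

In this subsection the cost is quadratic, $\kappa\le1/2$, and $M$ is at least a constant depending on $\Omega$ and $\alpha$. Our lower bounds use the uniform source $P_0$ on $\Omega$, and corrupt only the target sample.

Call a twice continuously differentiable function $u$ *admissible* if it has compact support in $\Omega$, $\|u\|_{C^{\alpha+1}}\le1$, and $\|\nabla^2u\|_{\rm op}\le1/2$ everywhere. Then $|x|^2/2+u$ is $\frac12$-strongly convex. Its gradient $T_u=\mathrm{id}+\nabla u$ is a diffeomorphism of $\mathbb R^d$ that maps $\Omega$ onto itself. Cutting the potential off away from $\overline\Omega$ shows that $(P_0,T_u)\in\mathcal M(\alpha,\kappa)$. The target $Q_u=(T_u)_\#P_0$ has a density $f_u\asymp1$ on $\Omega$, given by
$$f_u(T_u(x))=\frac1{|\Omega|\det(I_d+\nabla^2u(x))}.\tag{10}$$

**Lemma 8 (A Smooth Target Above the Lower Envelope).** For $0<\epsilon\le1/2$, there is an admissible $u$ such that
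$$Q_u\ge(1-\epsilon/4)P_0,\qquad\|\nabla u\|_{L^2(P_0)}^2\gtrsim b_\alpha(\epsilon),\qquad\|\nabla u\|_{L^p(P_0)}\gtrsim\epsilon^{\frac{\alpha+d/p}{\alpha+d-1}}\quad(2\le p\le\infty).$$

*Proof.* Translate so that $\Omega$ contains the closed ball of radius $r_1\le1$ about the origin. Choose a smooth nondecreasing $\chi$ with $\chi(t)=t^d$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Choose a smooth $[0,1]$-valued $\zeta$ equal to $1$ on $[0,r_1/2]$ and to $0$ on $[r_1,\infty)$. For a small constant $\gamma>0$, set
$$\ell=\frac{r_1}4\,\epsilon^{\frac1{\alpha+d-1}},\qquad m(t)=\chi(t/\ell)\zeta(t),\qquad F(x)=\frac{\gamma\epsilon\,m(|x|)}{|x|^d},\qquad T(x)=(1-F(x))^{1/d}x.$$

The function $F$ is constant near the origin, so it extends smoothly there. For $0\le i\le\lceil\alpha\rceil$, we have $|\nabla^iF|\lesssim\gamma\epsilon(\ell+|x|)^{-d-i}$. Since $\epsilon\ell^{-d}\lesssim1$, we get $F\le1/2$ for small $\gamma$. The chain and product rules then give
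$$|\nabla^i(T-\mathrm{id})|\lesssim\gamma\epsilon(\ell+|x|)^{1-d-i}\lesssim\gamma\ell^{\alpha-i}.$$
Interpolating between $i=\lceil\alpha\rceil-1$ and $i=\lceil\alpha\rceil$ yields $\|T-\mathrm{id}\|_{C^\alpha}\lesssim\gamma$. The field $T-\mathrm{id}$ is radial and vanishes outside the ball. Hence it is the gradient of a function $u$ supported in the ball, which is admissible for small $\gamma$.

Since $|T(x)|^d=|x|^d-\gamma\epsilon\,m(|x|)$, the Jacobian of $T$ at radius $t$ is
$$1-\frac{\gamma\epsilon\,m'(t)}{d\,t^{d-1}}.$$
We have $m'\ge0$ on $[0,r_1/2]$, and $m'=\zeta'$ beyond that interval. So the Jacobian is at most $1+\epsilon/4$ for small $\gamma$, and (10) gives $Q_u\ge(1-\epsilon/4)P_0$.

For $\ell\le|x|\le r_1/2$, we have $|\nabla u(x)|\ge|x|F(x)/d=\gamma\epsilon|x|^{1-d}/d$. Consequently,
$$\|\nabla u\|_{L^2(P_0)}^2\gtrsim\epsilon^2\int_\ell^{r_1/2}t^{1-d}\,dt\asymp b_\alpha(\epsilon).$$
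Restricting to $\ell\le|x|\le2\ell$ gives $\|\nabla u\|_{L^p(P_0)}\gtrsim\ell^{\alpha+d/p}$. ∎

**Theorem 9 (Exact Minimax Rate).** Suppose that $\kappa>0$ or $2\alpha+2>d$. Under Huber contamination, and also under adversarial contamination,
$$\inf_{\hat T}\ \sup\ \mathbb E\|\hat T-T\|_{L^2(P)}^2\asymp a_\alpha(n)+b_\alpha(\epsilon).$$
The supremum is over $(P,T)\in\mathcal M(\alpha,\kappa)$ and all permitted contaminations.

*Proof.* Theorem 7 gives the upper bound. We prove the two lower bounds separately.

*The contamination term.* Take $u$ from Lemma 8. Since $Q_u$ dominates $(1-\epsilon)P_0$, clean data from $(P_0,T_u)$ have the law of Huber-contaminated data from $(P_0,\mathrm{id})$.

In the adversarial model, couple each draw from $P_0$ with a draw from $Q_u$, so that they differ with probability at most $\epsilon/4$. The adversary substitutes the second sample for the first whenever at most $\epsilon n$ points differ. By Markov's inequality, this happens with probability at least $3/4$.

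In both models, the two laws of the observations thus share mass at least $3/4$. For any estimator, the triangle inequality gives
$$\mathbb E_{T_u,\,\rm clean}\|\hat T-T_u\|_{L^2(P_0)}^2+\mathbb E_{\mathrm{id},\,\rm contaminated}\|\hat T-\mathrm{id}\|_{L^2(P_0)}^2\ge\tfrac38\|\nabla u\|_{L^2(P_0)}^2\gtrsim b_\alpha(\epsilon).\tag{11}$$

*The sampling term.* Both models permit the observations to have the clean law. We use Assouad's method, with several scales when $d=2$. There is $j_0$ such that each level $j\ge j_0$ contains a set $\Lambda_j$ of $\asymp2^{jd}$ wavelets with disjoint supports in $\Omega$. Define $\Lambda$ as follows.

- For $d=1$, let $\Lambda=\Lambda_{j_0}$.
- For $d=2$, let $\Lambda=\bigcup_{j_0\le j\le J}\Lambda_j$, with $J=j_0+\lfloor\log_2n/(2\alpha+2)\rfloor$.
- For $d\ge3$, let $\Lambda=\Lambda_J$, with $J=j_0+\lfloor\log_2n/(2\alpha-2+d)\rfloor$.

For $\omega\in\{\pm1\}^\Lambda$, put
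$$u_\omega=\gamma n^{-1/2}\sum_{(j,k)\in\Lambda}\omega_{jk}4^{-j}\psi_{jk}.$$
The level-$j$ part has $C^s$ norm $\lesssim\gamma n^{-1/2}2^{j(s-2+d/2)}$. So $u_\omega$ is admissible for small $\gamma$, and for $d=2$ we also have $\|u_\omega\|_{C^{\alpha+2}}\lesssim1$.

Let $u,u'$ correspond to signs that differ only at $(j,k)$, and let $E$ be the support of $\psi_{jk}$. The bijections $T_u,T_{u'}$ agree off $E$. Hence $T_u(E)=T_{u'}(E)$, and $f_u=f_{u'}$ outside this set, whose volume is $\lesssim2^{-jd}$. For $y$ in this set, let $x,x'\in E$ be its two preimages. We claim that
$$|\nabla^2u(x)-\nabla^2u'(x')|\lesssim\gamma n^{-1/2}2^{jd/2}.$$
For $d\ne2$, each Hessian is of this size. For $d=2$, strong convexity gives $|x-x'|\le2\|\nabla u-\nabla u'\|_\infty\lesssim\gamma n^{-1/2}$. The claim follows because $\nabla^2u$ is $O(1)$-Lipschitz and $\|\nabla^2(u-u')\|_\infty\lesssim\gamma n^{-1/2}2^j$.

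By (10), $\chi^2(Q_u,Q_{u'})\lesssim\gamma^2/n$. For small $\gamma$, the two sample laws are therefore within total variation $1/2$. Under a uniform prior on $\omega$, any guess of a given sign is then wrong with probability at least $1/4$.

Given $\hat T$, let $T_{u_{\hat\omega}}$ be the closest map of our family in $L^2(P_0)$. By the triangle inequality, the Poincaré inequality and (6),
$$\|\hat T-T_{u_\omega}\|_{L^2(P_0)}^2\ge\tfrac14\|\nabla(u_{\hat\omega}-u_\omega)\|_{L^2(P_0)}^2\gtrsim\frac1n\sum_{(j,k)\in\Lambda}4^{-j}\,\mathbf 1\{\hat\omega_{jk}\ne\omega_{jk}\}.$$
The Bayes risk is thus $\gtrsim n^{-1}\sum_{\Lambda}4^{-j}\asymp a_\alpha(n)$. ∎

When the outliers dominate the error, the same estimator is optimal for stronger losses, including the uniform one.

**Corollary 9.1 (Other Norms).** In Theorem 9, let $d\ge3$ and $b_\alpha(\epsilon)\ge a_\alpha(n)$. For $2\le p\le\infty$,
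$$\inf_{\hat T}\ \sup\ \mathbb E\|\hat T-T\|_{L^p(P)}\asymp\epsilon^{\frac{\alpha+d/p}{\alpha+d-1}}.$$

*Proof.* Let $v=\nabla\hat\varphi-\nabla\varphi_0$, with norms taken over $\Omega$. By Lemma 6,
$$\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p}\lesssim\big(\|v\|_2^2\big)^{\frac{\alpha+d/p}{2\alpha+d}}.$$
Jensen's inequality and Theorem 7 give the upper bound. The lower bound follows as in (11), from the $L^p$ estimate in Lemma 8. ∎

**Corollary 9.2 (Adaptation to Smoothness and Contamination).** If $d\le2$, one estimator that uses neither $\alpha$ nor $\epsilon$ attains $a_\alpha(n)+b_\alpha(\epsilon)$ for every $\alpha\ge1$. If $d\ge3$ and $1\le\beta<\alpha$, no sequence of estimators that is independent of $\epsilon$ attains the corresponding rates on both $\mathcal M(\beta,\kappa)$ and $\mathcal M(\alpha,\kappa)$, uniformly in $n$ and $\epsilon$.

*Proof.* For $d\le2$, the rates do not depend on $\alpha$. Use Definition 4 with smoothness $1$, $h=0$, and a ball whose radius is a constant multiple of $M$.

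For $d\ge3$, apply (11) with smoothness $\beta$. The identity belongs to both models, so an adaptive sequence would give
$$b_\beta(\epsilon)\lesssim a_\beta(n)+a_\alpha(n)+b_\alpha(\epsilon).$$
Let $n\to\infty$, and then $\epsilon\to0$. This is a contradiction, since the exponent $2-\frac{d-2}{\alpha+d-1}$ of $b_\alpha$ is strictly increasing in $\alpha$. ∎

### 3.3 Unbounded Sources and General Classes

On an unbounded domain, a single outlier can dominate the semi-dual objective. The pointwise argument still works if we compare potentials block by block.

Consider the quadratic cost and adversarial contamination. Let $\Phi$ be a class of convex functions on $\mathbb R^d$ with $M$-Lipschitz gradients, and let $T=\nabla\varphi_0$ with $\varphi_0\in\Phi$. Assume that $P$ satisfies the Poincaré inequality $\operatorname{Var}_Pf\le\sigma^2P|\nabla f|^2$. In particular, $P$ has moments of all orders. Define
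$$H_u(x,x')=u(x)-u(x')+\frac{|\nabla u(x')|^2}{2M}.$$
Let $\mathcal U_r$ consist of the functions $u=t(\varphi-\varphi_0)$, with $\varphi\in\Phi$ and $t\in[0,1]$, such that $\|\nabla u\|_{L^2(P)}\le r$. Under the usual measurability conventions, the complexity of the clean problem is measured by
$$\Gamma_n(r)=\mathbb E\sup_{u\in\mathcal U_r}\Big|\frac1n\sum_{i=1}^nH_u(X_i,X_i')-\mathbb EH_u\Big|.$$

**Theorem 10 (A Dimension-Free Contamination Term).** Let the integer $k\ge1$ and the radius $r>0$ satisfy
$$8\epsilon n\le k\le n,\qquad r^2\ge2^{17}\sigma^2M^2\,\frac kn,\qquad\Gamma_n(r)\le2^{-11}\frac{r^2}M.$$
There is an estimator, depending only on $\Phi,M,k,r$, such that $\|\hat T-T\|_{L^2(P)}\le r$ with probability at least $1-e^{-k/128}$.

*Proof.* Form $k$ disjoint blocks of $q=\lfloor n/k\rfloor\ge n/(2k)$ indices, and put $\tau=r^2/(8M)$. Let $L_j(\varphi)\in(-\infty,\infty]$ be the average of $\varphi(\tilde X_i)+\varphi^*(\tilde Y_i)$ over block $j$, where $\varphi^*$ is the convex conjugate on $\mathbb R^d$. Call $\varphi\in\Phi$ a *winner* if, for each $\varphi'\in\Phi$, we have $L_j(\varphi)\le L_j(\varphi')+\tau$ on more than half of the blocks. The estimator is the gradient of a winner, and is arbitrary if there is none.

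Let $\bar H_j(u)$ be the average of $H_u(X_i,X_i')$ over block $j$. On $\mathbb R^d$, the gradient step of Lemma 5 meets no boundary. So on every uncorrupted block, $L_j(\varphi_0)$ is finite and
$$L_j(\varphi)-L_j(\varphi_0)\ge\bar H_j(\varphi-\varphi_0).\tag{12}$$

For $u\in\mathcal U_r$, we have $\big|\nabla|\nabla u|^2\big|\le4M|\nabla u|$. The Poincaré inequality therefore bounds the standard deviation of $H_u$ by $4\sigma r$. Put $Z_j(u)=\bar H_j(u)-\mathbb EH_u$. Let $g$ equal $1$ on $(-\infty,-\tau]$, equal $0$ on $[-\tau/2,\infty)$, and be linear in between. Chebyshev's inequality gives
$$\mathbb Eg(Z_j(u))\le\frac{64\sigma^2r^2}{q\tau^2}\le\frac1{16}.$$
The function $g$ is $(2/\tau)$-Lipschitz. Symmetrization, contraction and desymmetrization (Giné and Nickl, 2016, Chapter 3) give
$$\mathbb E\sup_{u\in\mathcal U_r}\frac1k\sum_j\big[g(Z_j(u))-\mathbb Eg(Z_j(u))\big]\le\frac8\tau\,\mathbb E\sup_{u\in\mathcal U_r}\Big|\frac1k\sum_jZ_j(u)\Big|\le\frac{16}\tau\Gamma_n(r)\le\frac1{16}.\tag{13}$$
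The middle step uses $kq\ge n/2$, and Jensen's inequality to restore the unused indices.

By the bounded differences inequality, with probability at least $1-e^{-k/128}$, every $u\in\mathcal U_r$ has $Z_j(u)\le-\tau$ on at most $3k/16$ blocks. At most $2\epsilon n\le k/4$ blocks are corrupted. On this event, for each $u\in\mathcal U_r$, more than half of the blocks are uncorrupted and satisfy
$$\bar H_j(u)>\frac{\|\nabla u\|_{L^2(P)}^2}{2M}-\tau.$$

Now let $u=\varphi-\varphi_0$. If $\|\nabla u\|_{L^2(P)}\le r$, the right-hand side of (12) exceeds $-\tau$ on those blocks. Otherwise, put $t=r/\|\nabla u\|_{L^2(P)}<1$. Since $H_u\ge H_{tu}/t$, the right-hand side of (12) exceeds $3\tau$ on the blocks associated with $tu$. Hence $\varphi_0$ is a winner, and no $\varphi$ with $\|\nabla\varphi-T\|_{L^2(P)}>r$ is a winner. ∎

**Corollary 10.1 (Finite-Dimensional Classes).** Suppose that $\Phi$ lies in a linear space of dimension $D\ge1$, and let $0<\eta<1$. There are absolute constants $C,C'$ such that, if $k=\lceil8\epsilon n+CD+128\log(1/\eta)\rceil\le n$, an estimator satisfies
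$$\|\hat T-T\|_{L^2(P)}^2\le C'\sigma^2M^2\Big(\epsilon+\frac{D+\log(1/\eta)}n\Big)$$
with probability at least $1-\eta$.

*Proof.* Take $r^2=2^{17}\sigma^2M^2k/n$, and repeat the previous proof with $g=\mathbf 1_{(-\infty,-\tau]}$. For a fixed block, $Z_j(u)$ is a polynomial of degree at most two in the $D$ coefficients of $u$. By Warren's bound, $m\ge D$ such polynomials have at most $(O(m/D))^D$ sign patterns (see Goldberg and Jerrum, 1995). The events $\{Z_j(u)\le-\tau\}$ therefore form a class of VC dimension $O(D)$. So the left-hand side of (13) is $O(\sqrt{D/k})$, which is at most $1/16$ for large $C$. The condition on $\Gamma_n$ was used nowhere else. ∎

**Remark 2 (On the Sharpness of the Term $\epsilon$).** Let $P$ be the Laplace law on $\mathbb R$, which has $\sigma^2=4$, and choose $x_0$ with $P(x_0,\infty)=\epsilon/4$. Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. The maps $\mathrm{id}$ and $\mathrm{id}+g(\cdot-x_0)$ have strongly convex potentials, and their derivatives of each order are bounded independently of $\epsilon$. Their targets are within total variation $\epsilon/4$, while their squared $L^2(P)$ distance is at least $\epsilon/(4e)$. By the coupling used for (11), every estimator has squared error at least $\epsilon/(16e)$, with probability at least $3/8$, in one of the two cases.

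## 4 Conclusion

We have found the exact minimax rate for estimating smooth OT maps from contaminated samples. On a bounded domain, smoothness limits the damage that outliers can do, and the semi-dual estimator takes full advantage of this without being told their number. Dimension two is critical: both terms of the rate acquire a logarithm there, and it is the last dimension in which full adaptation is possible. Under a Poincaré inequality alone, the contamination term is of order $\epsilon$.

Three cases remain open. We do not know the sharp sampling term without strong convexity when $2\alpha+2\le d$. Our lower bounds are proved for the quadratic cost only. Finally, Corollary 9.1 does not cover losses stronger than $L^2$ when the sampling error dominates.

## Appendix A: Proof of Lemma 6

The local polynomial argument below is in the tradition of deterministic sampling inequalities (Narcowich et al., 2005). We let the scale vary from point to point, which avoids a logarithmic loss.

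Since $\Omega$ is Lipschitz, there are $\theta,r_0>0$ such that $B(x,r)\cap\Omega$ contains a ball $B(x_1,3\theta r)$ whenever $x\in\Omega$ and $0<r\le r_0$. For a small constant $\gamma$, put $r(x)=\gamma|v(x)|^{1/\alpha}\le r_0$.

*Step 1: a local estimate.* We claim that there is a constant $\eta>0$ with the following property. If $x\in\Omega$ and $r=r(x)>0$, then some ball $B_x'\subset B(x,r)\cap\Omega$ of radius $\eta r$ satisfies
$$\inf_{B_x'}\min\{|v|,\rho\}\gtrsim\sup_{B(x,5r)}|v|.\tag{14}$$

Let $\pi$ be the Taylor polynomial of $v$ at $x$ of degree $\lceil\alpha\rceil-1$, and let $A=\sup_{B(x,5r)}|\pi|\ge|v(x)|$. On $B(x,5r)$,
$$|v-\pi|\le CLr^\alpha\le CL\gamma^\alpha A.$$
By scaling and the equivalence of norms on polynomials of bounded degree, $\sup_{B(x_1,\theta r)}|\pi|\ge c_1A$, and $|\nabla\pi|\le C_1A/r$ on $B(x,5r)$. The constants $c_1\le1$ and $C_1$ depend only on $d,\alpha,\theta$. Hence $|\pi|\ge c_1A/2$ on a ball $B_x'\subset B(x_1,2\theta r)$ of radius $\eta r$, where $\eta$ depends on the same quantities.

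Choose $\gamma$ with $CL\gamma^\alpha\le c_1/4$. Then $|v|\ge c_1A/4$ on $B_x'$, and $|v|\le2A$ on $B(x,5r)$. Since $\alpha\ge1$, the field $v$ is Lipschitz and $|v(x)|=(r/\gamma)^\alpha\lesssim r$. Thus $|v|\lesssim r$ on $B_x'$, while $\rho\ge\theta r$ there. This proves (14).

Integrating over $B_x'$ gives $|v(x)|^{2+d/\alpha}\lesssim\|v\|_{L^2(\Omega)}^2$, which is the second assertion of the lemma.

*Step 2: a random resolution.* Consider the scales $s=2^{-i}r_0$, $i\ge1$. Call $s$ *bad at $x$* if some cube of the grid of mesh $\eta s/(2\sqrt d)$ lies in $B(x,2s)\cap\Omega$ and has $P_n'$-mass less than half its $P$-mass. There are $O(1)$ such cubes, each of $P$-mass $\gtrsim s^d$. By Chernoff's bound, $s$ is bad at $x$ with probability at most $C_2e^{-c_2ns^d}$.

Let $\lambda(x)$ be twice the largest bad scale, or $0$ if there is none. Put $R_n=\int_\Omega\lambda(x)^{2\alpha}dx$. This variable does not depend on $v$, and
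$$\mathbb ER_n\lesssim\sum_ss^{2\alpha}e^{-c_2ns^d}\lesssim n^{-2\alpha/d}.$$

*Step 3: covering.* Let $E=\{x\in\Omega:r(x)>\lambda(x)\}$. On $\Omega\setminus E$ we have $|v|\lesssim\lambda^\alpha$, so $\int_{\Omega\setminus E}|v|^2\lesssim R_n$.

For $x\in E$, the scale $s$ with $s<r(x)\le2s$ is not bad. The ball $B_x'$ contains the grid cube through its center, so $P_n'(B_x')\gtrsim r(x)^d$. By (14),
$$\int_{B(x,5r(x))}|v|^2\lesssim\int_{B(x,r(x))}\min\{|v|,\rho\}^2\,dP_n'.$$
Vitali's covering lemma provides countably many disjoint balls $B(x,r(x))$, $x\in E$, whose fivefold dilates cover $E$. Summing over them gives $\int_E|v|^2\lesssim P_n'\min\{|v|,\rho\}^2$. ∎
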